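# On the Stability Threshold of Derivative-enhanced Polynomial Chaos Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of a function and its gradient in $d$ variables supplies $d+1$ equations for the $P$ coefficients of a Hermite polynomial chaos expansion. We ask how many Monte Carlo samples make these equations stably solvable, for fixed order $p$ and large $d$. For $p\ge3$, any fixed relative excess over $P/(d+1)$ samples suffices. On centered polynomials the stability constant tends to $(1-\sqrt y)^2$, where $y$ is the ratio of unknowns to equations. Exactly one eigenvalue of the Gramian, associated with the mean, tends to zero. We also find the sharp threshold when all derivatives up to any order $m<p$ are observed. It is given by the first positive zero of an explicit polynomial, and it exceeds the equation count exactly when $p\le2m$. In every case we bound the stability constant above and below, up to a factor independent of the sampling rate.

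**Keywords:** Polynomial chaos, Gradient-enhanced least squares, Smallest singular value, Hermite interpolation

## 1. Introduction

Polynomial surrogates are used in uncertainty quantification when each evaluation of a quantity of interest (QoI) is expensive. Let the input $\Xi$ be a standard Gaussian vector in $\mathbb R^d$. A polynomial chaos expansion (PCE) of order $p$ approximates the QoI by

$$u(\Xi)\approx\sum_{|\alpha|\le p}c_\alpha\psi_\alpha(\Xi),$$

where the $\psi_\alpha$ are the $P=\binom{d+p}{p}$ orthonormal Hermite polynomials. If an adjoint solver also returns $\nabla u$, then $N$ samples give an $N(d+1)\times P$ measurement matrix $\tilde\Psi$.

Peng, Hampton and Doostan [1] analyzed this matrix for sparse recovery. Two of their statements also concern the recovery of all $P$ coefficients. Part R2 of their Theorem 3.5 asserts that the null-space of $\tilde\Psi$ has dimension $\max\{0,P-(d+1)N\}$. Their Remark 3.2 guarantees stable least squares, but requires $N$ to be at least of order $P\log P$. This leaves a natural question:

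> Where between $P/(d+1)$ and $P\log P$ does stability begin, and how does the answer change when higher derivatives are available?

Later work on gradient-enhanced recovery gives better coherence [2], or error bounds in a stronger norm at the sample count needed without gradients [3]. Sharp bounds for the smallest eigenvalue are known for independent rows [4,5], but the rows coming from one sample are strongly dependent. Gradient data have also been studied asymptotically for random feature models [6].

The rank of $\tilde\Psi$ is a classical subject. By the Alexander–Hirschowitz theorem [7], the formula in R2 holds except in four sporadic cases and when $p=2$, $2\le N\le d$. For higher derivatives the rank is predicted by the Fröberg–Iarrobino conjecture [8,9]; see [10,11] for progress on it and on its analogue for generic forms. These rank results do not bound singular values.

### 1.1. Contribution of this work

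We determine the stability threshold, including its leading constant, for every $p$ and every derivative order $m<p$. For gradients, and more generally when $p>2m$ or $p=m+1$, we find the exact limit of the stability constant. In the remaining cases we find it up to a factor depending only on $p$ and $m$. We are not aware of an earlier bound on the smallest singular value that reaches this threshold, even for cubics with gradients.

The lower bound uses the standard representation of Bernoulli variables by raising and lowering operators [12], truncated at low degree to compute moments. We claim no novelty for that device. The new ingredients are a correction of the radial derivatives and a system of weights that accounts for the overlap between the row spaces of different samples. The threshold is identified through the extremal measure of Shearer [13], whose role in quantum satisfiability was found in [14]. Our upper bound uses heaps of pieces [15], which were applied to random local Hamiltonians in [16].

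Section 2 fixes notation and Section 3 states the results. Section 4 evaluates them in three cases. The proofs are in Section 5.

## 2. Method Synopsis

### 2.1. Problem statement

Fix integers $1\le m<p$ and put

$$q=p-m,\qquad D=d^q/q!.$$

At independent standard Gaussian points $\xi^{(1)},\dots,\xi^{(N)}$ we observe $u,\nabla u,\dots,\nabla^m u$. Here $\nabla^j u\in(\mathbb R^d)^{\otimes j}$ is the full tensor of derivatives, and $|\cdot|$ is the Euclidean norm. Each sample gives $\binom{d+m}{m}$ distinct equations.

All limits are taken as $d\to\infty$, and *with high probability* means with probability tending to one. Constants $c,C$ do not depend on $d$.

### 2.2. Polynomial chaos expansion (PCE)

Let $\mathcal H_k$ be the span of the $\psi_\alpha$ with $|\alpha|=k$, let $\mathcal P_p=\mathcal H_0\oplus\dots\oplus\mathcal H_p$, and let $f_k$ be the component of $f$ in $\mathcal H_k$. Write $\|f\|^2=\mathbb E|f(\Xi)|^2$ and $\|f\|_{H^m}^2=\sum_{j\le m}\|\nabla^jf\|^2$. For $h\in\mathcal H_k$ and $j\le k$, the entries of $\nabla^jh$ lie in $\mathcal H_{k-j}$, and

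$$\|\nabla^jh\|^2=\frac{k!}{(k-j)!}\|h\|^2.\tag{1}$$

This implies the Poincaré inequality $\|f-\mathbb Ef\|\le\|\nabla f\|$. We also use hypercontractivity: for each $r<\infty$, the $L^r$ and $L^2$ norms of vector-valued polynomials of bounded degree are comparable, uniformly in all dimensions [17].

### 2.3. Least squares with derivative information

The empirical Sobolev seminorm is

$$\|f\|_N^2=\frac1N\sum_{i=1}^N\sum_{j=0}^m|\nabla^jf(\xi^{(i)})|^2.$$

The least squares solution $\hat u\in\mathcal P_p$ minimizes the misfit to the data in this seminorm. The Gramian $M=N^{-1}\tilde\Psi^T\tilde\Psi$ is the matrix of $\|\cdot\|_N^2$ in the basis $\psi_\alpha/\|\psi_\alpha\|_{H^m}$. For $m=1$ this is the gradient-normalized Gramian of [1].

We define the *stability constant*

$$\sigma=\min\left\{\frac{\|f\|_N^2}{\|\nabla^mf\|^2}:\ 0\ne f\in\mathcal H_m\oplus\dots\oplus\mathcal H_p\right\}.$$

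For gradients, the minimum is over all centered polynomials. If $\sigma\to0$, then polynomials at unit distance have asymptotically identical data, so no recovery method is stable under worst-case errors.

## 3. Theoretical Discussion

### 3.1. Standard least squares analysis

Every entry of $\nabla^mf$ lies in $\mathcal P_q$. A lower bound for the ordinary Gramian of $\mathcal P_q$, such as that of [18], can therefore be applied entry by entry. For $q=1$ this argument is sharp, in view of the following result.

**Theorem 3.1** (Bai–Yin [4]). *If $X$ is an $N\times k$ standard Gaussian matrix and $k/N\to y\in(0,1)$, then $\lambda_{\min}(N^{-1}X^TX)\to(1-\sqrt y)^2$ in probability.*

An entrywise argument needs $N\ge\dim\mathcal P_q\sim D$. For gradients this is $p$ times the equation count. To go lower, one must use the fact that the entries are derivatives of a single function.

### 3.2. Derivative-enhanced least squares analysis

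Define

$$\Phi(z)=\sum_{r=0}^{\lfloor p/q\rfloor}\frac{p!}{r!\,(q!)^r\,(p-rq)!}\,(-z)^r.\tag{2}$$

The coefficient of $(-z)^r$ counts the families of $r$ disjoint $q$-subsets of $\{1,\dots,p\}$. Let $\gamma_\star$ be the smallest positive zero of $\Phi$. It equals $1$ when $q=1$, and its existence for $q\ge2$ is shown in Section 5.1. Put

$$N_\star=\gamma_\star D,\qquad\text{and assume throughout that}\qquad N_\star/N\to y\in(0,\infty).$$

**Theorem 3.2.** *There is $\kappa=\kappa(p,m)>0$ such that, for every $\varepsilon>0$, with high probability*

$$\kappa(1-\sqrt y)_+^2-\varepsilon\ \le\ \sigma\ \le\ (1-\sqrt y)_+^2+\varepsilon.$$

*One may take $\kappa=1$ if $p>2m$ or $p=m+1$, and in particular whenever $m=1$.*

Thus $\sigma$ stays bounded away from zero exactly when $y<1$. The next result admits arbitrary components of degree below $m$.

**Theorem 3.3.** *There is $c=c(p,m)>0$ such that, if $y<1$, then with high probability*

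$$\|f\|_N^2\ge c\,(1-\sqrt y)^2\,\|\nabla^mf\|^2\qquad\text{for all }f\in\mathcal P_p.\tag{3}$$

**Corollary 1.** *Let $y<1$ and let $\mathcal E$ be the event (3). Let $u\in C^m$ have finite $H^m$ norm, and let $u_{\le p}$ be its Hermite truncation. Suppose the data contain errors of size at most $\eta$ in the empirical norm. Then*

$$\mathbb E\left[1_{\mathcal E}\,\|\nabla^m(u-\hat u)\|^2\right]\le\frac{C(p,m)}{(1-\sqrt y)^2}\left(\|u-u_{\le p}\|_{H^m}^2+\eta^2\right).$$

**Remark 3.1.** The Fröberg–Iarrobino conjecture predicts the nullity of $\tilde\Psi$ from the series $(1-z^q)^N/(1-z)^{d+1}$. For $N\sim\gamma D$, its coefficient of $z^p$ is $(\Phi(\gamma)+o(1))P$. To leading order, stability therefore begins where that conjecture predicts the null-space disappears.

The number $\gamma_\star$ enters the lower bound through a combinatorial lemma. Consider words $w$ over an alphabet containing a distinguished letter $0$. If a nonzero letter occurs exactly $q$ times, call its set of positions a *piece* of $w$. The *excess* of $w$ is $\sum_{i\ne0}(n_i-q)_+$, where $n_i$ is the multiplicity of $i$. Write $w\setminus S$ for $w$ with the positions in $S$ deleted.

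**Lemma 3.1.** *Let $q\ge2$. There are $\kappa=\kappa(p,m)>0$ and a function $g$ on words of length $m$, depending only on the number of pieces and the excess, such that $\kappa\le g\le1$ and every word $w$ of length $p$ satisfies*

$$\sum_{S\text{ a piece of }w}g(w\setminus S)\ \le\ \gamma_\star\sum_{|S|=q}g(w\setminus S).\tag{4}$$

*If $p>2m$, one may take $g\equiv1$.*

### 3.3. A note on the mean

The seminorm in (3) cannot in general be replaced by the full $H^m$ norm. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M$.

**Theorem 3.4.** *Let $m=1$, $p\ge3$ and $y<1$. Then $\mathbb E\lambda_1=O(1/d)$, and for every $\varepsilon>0$, with high probability*

$$\lambda_1\ge c\,(1-\sqrt y)^2/d,\qquad\lambda_2\ge\tfrac12(1-\sqrt y)^2-\varepsilon.$$

By (3), the first eigenvector is asymptotically the constant polynomial. Gradients do not see a constant, and a small polynomial of degree $p$ can imitate its $N$ values. In particular $\|M-\mathrm{Id}\|$ is not bounded away from $1$, so an argument based on near-isometry cannot reach this sampling regime.

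## 4. Examples

We compare $N_\star$ with the equation count through

$$\nu=\lim\frac{N_\star\binom{d+m}{m}}{P}=\gamma_\star\binom pq.$$

The values below are exact evaluations, and no simulations are reported.

### 4.1. Case I: Gradients

For $p\ge3$ we have $\Phi(z)=1-pz$, so $\nu=1$. With twice as many equations as unknowns, $\sigma\to(1-2^{-1/2})^2\approx0.086$.

For $p=2$ we have $N_\star=d$ and $\nu=2$. Indeed, if $N\le d$, the square of an affine function vanishing at all the samples lies in the null-space.

### 4.2. Case II: Hessians

Here $\nu=3$ for $p=3$, and $\nu=1$ for $p\ge5$. For $p=4$,

$$\Phi(z)=1-6z+3z^2,\qquad\gamma_\star=1-\sqrt{2/3},\qquad\nu=6-2\sqrt6\approx1.101.$$

In high dimension, a surplus of 10% in the number of equations is therefore insufficient, and a surplus of 11% suffices. The weights of Lemma 3.1 take the values $1$ and $\sqrt6-2$, so one may take $\kappa=\sqrt6-2\approx0.449$.

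### 4.3. Case III: Derivatives up to order $p-2$

When $q=2$, we have $\Phi(z)=z^{p/2}\mathrm{He}_p(z^{-1/2})$, with $\mathrm{He}_p$ the monic Hermite polynomial. Hence $N_\star=d^2/(2\zeta_p^2)$, where $\zeta_p$ is the largest zero of $\mathrm{He}_p$.

## 5. Proofs

### 5.1. Lemma 3.1

Let $L=\lfloor p/q\rfloor$. For $1\le j,k\le L$, fix $j$ disjoint $q$-subsets of $\{1,\dots,p\}$. Let $A_{jk}$ be the number of $q$-subsets disjoint from exactly $k-1$ of them.

We have $A_{j,j+1}>0$ for $j<L$. Since $q\ge2$, we also have $A_{j,j-1}>0$ for $j>1$. The Perron–Frobenius theorem, applied to $(A_{jk}/j)$, gives $\gamma_0>0$ and positive vectors $x,\rho$ with

$$jx_j=\gamma_0\sum_kA_{jk}x_k,\qquad k\rho_k=\gamma_0\sum_j\rho_jA_{jk}.\tag{5}$$

Normalize them by $\max_j x_j=1$ and $\sum_j\rho_j=1$.

Put $b_r=\sum_j\rho_j\binom jr$. Double counting gives $\sum_kA_{jk}\binom{k-1}{r}=\binom jr\binom{p-rq}{q}$. Multiplying the second equation in (5) by $\binom{k-1}{r}$ and summing over $k$ therefore yields

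$$(r+1)b_{r+1}=\gamma_0\binom{p-rq}{q}b_r.$$

Comparison with (2) shows that

$$\Phi(z\gamma_0)=\sum_r(-z)^rb_r=\sum_{j=1}^L\rho_j(1-z)^j.$$

This is positive for $0\le z<1$ and vanishes at $z=1$. Hence $\gamma_0=\gamma_\star$. Moreover $\nu=b_1=\sum_jj\rho_j$, which exceeds $1$ exactly when $L\ge2$, that is, when $p\le2m$.

A word of length $m$ has at most $L-1$ pieces. If it has $j$ pieces and no excess, set $g=x_{j+1}$. If it has excess $e\ge1$, set $g=\theta^e$, where

$$\theta=\min\{1,\ \gamma_\star\min_j x_j/L\}.$$

The function $g$ takes finitely many values, and we let $\kappa$ be the smallest.

Now let $w$ have length $p$. If it has no pieces, (4) is trivial. If it has $j\ge1$ pieces and no excess, (4) is the first equation in (5). If it has excess $e\ge1$, the left side of (4) is at most $L\theta^e$. Some deletion lowers the excess, so the right side is at least $\gamma_\star\theta^{e-1}\min_j x_j\ge L\theta^e$.

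Finally, if $p>2m$, then $L=1$ and $m<q$, so $g\equiv1$. ∎

### 5.2. Theorem 3.2: lower bound

We may assume $y<1$.

First let $q=1$. By rotation invariance in $\mathbb R^N$, the singular values of the matrix with rows $(1,\xi^{(i)})$ have the same law as those of a Gaussian matrix whose first column is rescaled to length $\sqrt N$. The rescaling is a perturbation of norm $o(\sqrt N)$ in probability. Applying Theorem 3.1 to each entry of $\nabla^mf$ proves the lower bound with $\kappa=1$, for all $f\in\mathcal P_p$.

From now on $q\ge2$.

**Step 1: correcting the radial derivatives.** For $f\in\mathcal P_p$ define

$$\mu=\mathbb E\nabla^{m-1}f,\qquad F=\nabla^pf/\sqrt{q!},\qquad\|f\|_*^2=\|\nabla^mf\|^2+|\mu|^2/d.$$

The tensors $\mu$ and $F$ are constant and symmetric, and $\|\cdot\|_*$ is a Hilbert norm on $\mathcal V=\mathcal H_{m-1}\oplus\dots\oplus\mathcal H_p$.

Let $\mathcal Q=\{\xi:\ \big||\xi|^2/d-1\big|\le d^{-1/4}\}$, so that $\mathbb P(\Xi\notin\mathcal Q)\le2e^{-c\sqrt d}$. For $\xi\in\mathcal Q$, put $v=\xi/|\xi|$ and $\Pi_v=\mathrm{Id}-vv^T$, and define

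$$J_v=\sum_{j=1}^m\Pi_v^{\otimes(j-1)}\otimes v\otimes\mathrm{Id}^{\otimes(m-j)},\qquad B_v=(v^T)^{\otimes q}\otimes\Pi_v^{\otimes m}.$$

These operators map tensors of order $m-1$ and $p$, respectively, to tensors of order $m$. The corrected measurement is

$$Y(\xi)f=\nabla^mf(\xi)-\frac{q+1}{|\xi|}J_v\nabla^{m-1}f(\xi),$$

with $Y(\xi)=0$ outside $\mathcal Q$. It depends only on the component of $f$ in $\mathcal V$. By the Cauchy–Schwarz inequality,

$$|Y(\xi)f|^2\le(1+C/d)\sum_{j\le m}|\nabla^jf(\xi)|^2.\tag{6}$$

We need two approximations of $Y$. The first is pointwise:

$$\left|D^{-1/2}Y(\xi)f-B_vF\right|\le Cd^{-1/4}\|f\|_*\qquad(\xi\in\mathcal Q).\tag{7}$$

To prove it, let $h\in\mathcal P_k$. Its Hermite components are $h_j=e^{-\Delta/2}\langle\nabla^jh_j,\xi^{\otimes j}\rangle/j!$. A Laplacian lowers the degree by two and multiplies the norm of the coefficient tensor by at most $C\sqrt d$. On $\mathcal Q$, it follows that

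$$|h(\xi)|\le Cd^{k/2}\|h\|,\tag{8}$$

and that each homogeneous part of $h$ of degree below $k$ is bounded by $Cd^{(k-1)/2}\|h\|$. Since $\xi\cdot\nabla-k$ annihilates the leading homogeneous part, the latter bound also holds for $(\xi\cdot\nabla-k)h$.

Telescoping $\mathrm{Id}^{\otimes m}-\Pi_v^{\otimes m}$ gives

$$Y(\xi)f=\Pi_v^{\otimes m}\nabla^mf(\xi)+|\xi|^{-1}J_v(\xi\cdot\nabla-q-1)\nabla^{m-1}f(\xi).$$

Apply the preceding bounds to the entries of $\nabla^mf$ with $k=q$, and to those of $\nabla^{m-1}f-\mu$ with $k=q+1$. The first term is then $|\xi|^qB_vF/\sqrt{q!}$ up to an error $Cd^{(q-1)/2}\|f\|_*$. The second term is bounded by the same quantity. This proves (7).

The second approximation is in mean square. Let $\iota_j(\xi)$ insert $\xi$ in the $j$th tensor slot, and set

$$Y_0f=\nabla^mf-\frac{q+1}{d}\sum_{j=1}^m\iota_j(\xi)\mu.$$

Then $\|Y_0f\|\le C\|f\|_*$, and

$$\|Yf-Y_0f\|=o(1)\|f\|_*.\tag{9}$$

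Indeed, replacing $\nabla^{m-1}f$ by $\mu$ in $Y$ costs $Cd^{-1/2}\|\nabla^mf\|$. Removing the projections from $J_v\mu$ produces only terms in which $\mu$ is contracted with $v$, and such a contraction has $L^2$ norm $|\mu|/\sqrt d$. On $\mathcal Q$ we have $v/|\xi|=(1+o(1))\xi/d$. The complement of $\mathcal Q$ is negligible by hypercontractivity.

Because $q\ge2$, the polynomial $Y_0f-\nabla^mf_p$ has degree below $q$. Orthogonality and (1) therefore give, for every fixed matrix $G\succeq0$ on $(\mathbb R^d)^{\otimes m}$,

$$\mathbb E\langle Y_0f,GY_0f\rangle\ \ge\ \mathbb E\langle\nabla^mf_p,G\nabla^mf_p\rangle=\langle F,(\mathrm{Id}^{\otimes q}\otimes G)F\rangle.\tag{10}$$

**Step 2: sampling from a pool.** Draw $n=d^{C_1}$ independent Gaussian points, where $C_1$ is a large fixed integer. Denote their directions by $v_i$ and their corrected measurements by $Y_i$. With high probability:

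1. All the points lie in $\mathcal Q$, and $|\langle v_i,v_j\rangle|\le d^{-1/4}$ for $i\ne j$.
2. Simultaneously for all $f\in\mathcal V$ and all matrices $G$ with $\|G\|\le2$,

$$\frac1n\sum_{i=1}^n\langle Y_if,GY_if\rangle=\mathbb E\langle Y_0f,GY_0f\rangle+o(1)\|f\|_*^2.\tag{11}$$

The first property follows from a union bound. For the second, both the number and the size of the entries of $Y\otimes Y$ are bounded by powers of $d$. Apply Chebyshev's inequality to each entry, and then use (9).

Fix such a pool. Select its points using independent Bernoulli variables $\delta_i$ of mean $\tau=(N-N^{2/3})/n$. With high probability at most $N$ points are selected. Unconditionally, the selected points can then be coupled with a subset of our $N$ samples. By (6), it suffices to bound $\sum_i\delta_i|Y_if|^2$ from below.

Let $K=\lceil\log^2d\rceil$. The functions $\chi_I=\prod_{i\in I}(\delta_i-\tau)/\sqrt{\tau(1-\tau)}$ are orthonormal. Consider a $\mathcal V$-valued polynomial in the selectors,

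$$\mathbf f=\sum_{|I|\le K}\chi_If^I,\qquad R^2=\mathbb E_\delta\|\mathbf f\|_*^2=\sum_I\|f^I\|_*^2,$$

and set $f^I=0$ for $|I|>K$. Conditioning on $\delta_i=1$ gives the identity

$$W:=\mathbb E_\delta\sum_i\delta_i|Y_i\mathbf f|^2=\sum_I\sum_{i\notin I}\left|\sqrt\tau\,Y_if^I+\sqrt{1-\tau}\,Y_if^{I\cup\{i\}}\right|^2.\tag{12}$$

**Step 3: the weights.** For $|I|\le K$, put $E_i=v_iv_i^T$ for $i\in I$, and $E_0=\mathrm{Id}-\sum_{i\in I}E_i$. For a word $w$ over $I\cup\{0\}$, let $E_w=E_{w_1}\otimes E_{w_2}\otimes\cdots$. With $g$ from Lemma 3.1, define

$$G_I=\sum_{w\in(I\cup\{0\})^m}g(w)E_w.$$

We claim that, uniformly in $I$, the spectrum of $G_I$ lies in $[\kappa-o(1),1+o(1)]$, and that every symmetric tensor $F$ of order $p$ satisfies

$$\sum_{i\in I}\langle B_{v_i}F,G_{I\setminus\{i\}}B_{v_i}F\rangle\le\gamma_\star\langle F,(\mathrm{Id}^{\otimes q}\otimes G_I)F\rangle+o(1)|F|^2.\tag{13}$$

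Suppose first that the $v_i$, $i\in I$, are orthonormal. Then the $E_w$ of a given length are mutually orthogonal projections summing to the identity, which gives the spectral bound. Also, $G_{I\setminus\{i\}}$ agrees with $G_I$ on the range of $\Pi_{v_i}^{\otimes m}$, and $|E_wF|$ is unchanged when the positions of $w$ are permuted. The left side of (13) and the inner product on its right side are therefore

$$\binom pq^{-1}\sum_w|E_wF|^2\sum_{S\text{ a piece of }w}g(w\setminus S)\qquad\text{and}\qquad\binom pq^{-1}\sum_w|E_wF|^2\sum_{|S|=q}g(w\setminus S).$$

So (13) follows from (4).

In general, the Gram matrix of the $v_i$, $i\in I$, is within $Kd^{-1/4}$ of the identity. By polar decomposition, these vectors lie within $CKd^{-1/4}$ of an orthonormal family. Replacing them by that family changes every operator above by at most $K^Cd^{-1/4}=o(1)$. This proves the claim.

**Step 4: a weighted triangle inequality.** Put

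$$a^2=\tau\sum_I\sum_{i\notin I}\langle Y_if^I,G_IY_if^I\rangle,\qquad b^2=\sum_I\sum_{i\in I}\langle Y_if^I,G_{I\setminus\{i\}}Y_if^I\rangle.$$

Insert $G_I$ into the term of (12) indexed by $(I,i)$. The triangle inequality in the resulting weighted norm gives

$$(1-o(1))(a-b)\le\sqrt W\le C(a+b).$$

The terms with $i\in I$ omitted from $a^2$ total at most $C\tau KDR^2=o(N)R^2$. Hence (11) gives

$$a^2=N\sum_I\mathbb E\langle Y_0f^I,G_IY_0f^I\rangle+o(N)R^2.$$

In particular,

$$\kappa N\,\mathbb E_\delta\|Y_0\mathbf f\|^2-o(N)R^2\le a^2\le CNR^2.$$

Applying (7), (13) and (10) in turn gives

$$b^2\le\gamma_\star D\sum_I\mathbb E\langle Y_0f^I,G_IY_0f^I\rangle+o(N)R^2=y\,a^2+o(N)R^2.$$

Combining these estimates,

$$\kappa(1-\sqrt y)^2\,\mathbb E_\delta\|Y_0\mathbf f\|^2-o(1)R^2\ \le\ W/N\ \le\ CR^2.\tag{14}$$

**Step 5: from low degree to high probability.** Fix $\varepsilon\in(0,1)$. Let $Z$ be the random symmetric operator on $(\mathcal V,\|\cdot\|_*)$ with quadratic form

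$$\frac1N\sum_i\delta_i|Y_if|^2-\kappa(1-\sqrt y)^2\|Y_0f\|^2+\varepsilon\|f\|_*^2.$$

Let $Z_K$ be multiplication by $Z$, compressed to the $\mathcal V$-valued polynomials of degree at most $K$ in $\delta$. By (14), for large $d$ we have $0\preceq Z_K\preceq C_0$, with $C_0$ independent of $d$.

Multiplication by $Z$ raises the degree by at most one. Thus $(C_0-Z)^Kf=(C_0-Z_K)^Kf$ for every deterministic $f\in\mathcal V$. Summing squared norms over an orthonormal basis gives

$$\mathbb E_\delta\operatorname{tr}(C_0-Z)^{2K}\le PC_0^{2K}.$$

By Markov's inequality,

$$\mathbb P_\delta\big(\lambda_{\min}(Z)\le-\varepsilon\big)\le P(1+\varepsilon/C_0)^{-2K}\to0.$$

Using (6), we conclude that with high probability

$$\|f\|_N^2\ge\kappa(1-\sqrt y)^2\|Y_0f\|^2-3\varepsilon\|f\|_*^2\qquad\text{for all }f\in\mathcal P_p.\tag{15}$$

If $f\in\mathcal H_m\oplus\dots\oplus\mathcal H_p$, then $\mu=0$ and $\|Y_0f\|=\|f\|_*=\|\nabla^mf\|$. This is the required bound. ∎

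### 5.3. Theorem 3.2: upper bound

Here $q\ge1$ and $y>0$ are arbitrary. Put $\gamma=\lim N/D=\gamma_\star/y$, and define

$$\Gamma(\xi)=\sum_{|\beta|=q}\psi_\beta(\xi)\frac{\partial^\beta}{\sqrt{\beta!}}:\ \mathcal H_p\to\mathcal H_m,\qquad H=\frac1D\sum_{i=1}^N\Gamma(\xi^{(i)})^*\Gamma(\xi^{(i)}).$$

The same differential operator acts on $\mathcal H_q$ as evaluation at $\xi$. Hence $\nabla^m(\Gamma(\xi)f)=\nabla^mf(\xi)$ for $f\in\mathcal H_p$, and (1) gives

$$\frac{N^{-1}\sum_i|\nabla^mf(\xi^{(i)})|^2}{\|\nabla^mf\|^2}=\frac{D}{N\binom pq}\,\frac{\langle f,Hf\rangle}{\|f\|^2}.\tag{16}$$

Let $\mathcal M$ be the monoid generated by the $q$-subsets of $\{1,\dots,p\}$, with disjoint subsets commuting. Its elements are *heaps*: the generator $S$ drops a piece onto the stacks indexed by $S$. Let $|\omega|$ be the number of pieces in a heap $\omega$. The Cartier–Foata identity [15] states that

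$$\sum_{\omega\in\mathcal M}z^{|\omega|}=1/\Phi(z)$$

as formal power series. By Pringsheim's theorem, the series converges for $0\le z<\gamma_\star$.

On $\ell^2(\mathcal M)$, define the isometries $\ell_Se_\omega=e_{S\omega}$ and the bounded operator

$$T=\sum_{|S|=q}(\ell_S+\sqrt\gamma)(\ell_S^*+\sqrt\gamma).$$

**Step 1: moments.** We show that, for each fixed $k$,

$$\frac{\mathbb E\operatorname{tr}H^k}{\dim\mathcal H_p}\to\langle e_\emptyset,T^ke_\emptyset\rangle.\tag{17}$$

Regard multi-indices as multisets of letters from $\{1,\dots,d\}$. The trace is a sum over sample indices $i_1,\dots,i_k$ and closed walks

$$\alpha_t=\alpha_{t-1}-\beta_t+\beta_t',\qquad\beta_t\le\alpha_{t-1},\qquad|\beta_t|=|\beta'_t|=q,\qquad\alpha_k=\alpha_0.$$

Each term is $D^{-k}\prod_t\psi_{\beta_t}(\xi^{(i_t)})\psi_{\beta'_t}(\xi^{(i_t)})$ times a bounded coefficient. The coefficient equals $1$ if no $\alpha_t$ has a repeated letter.

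Partition the times into $r$ classes according to their sample index. If a term has nonzero expectation, no letter occurs in exactly one of the multisets $\beta_t,\beta'_t$ belonging to a class. So no previously unseen letter appears at the last time of a class, and the walk uses at most $p+q(k-r)$ letters.

The normalizing factor $N^rD^{-k}/\dim\mathcal H_p$ has order $d^{-p-q(k-r)}$. Only walks attaining the maximum number of letters therefore contribute to the limit. In such a walk, $\alpha_0$ has $p$ distinct letters, and each time that is not last in its class introduces $q$ distinct new letters. Maximality is invariant under cyclic shifts of time, so every $\alpha_t$ has distinct letters.

Let $t^+$ be the cyclic successor of $t$ in its class. We claim that $\beta_{t^+}=\beta'_t$. If $t^+=t$, this follows from orthogonality. Otherwise, shift time so that $t^+=k$. The $q$ new letters of $\beta'_t$ must recur in $\beta_k$ or $\beta'_k$. They cannot occur in $\beta'_k\le\alpha_0$, which proves the claim.

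Each class thus consists of pairwise disjoint sets of letters, each used twice. Its expectation is $1$.

To count these walks, place the letters of $\alpha_0$ in increasing order on $p$ stacks, and let the top letters represent the current state. Each time makes one of four moves on a $q$-set $S$ of stacks:

- A singleton class leaves the stacks unchanged.
- The first time of a larger class covers $S$ with a piece carrying the new letters, in increasing order.
- An intermediate time requires that piece to be on top and replaces its letters with new ones.
- The last time requires that piece to be on top and removes it.

Conversely, every such sequence of moves from the empty heap back to the empty heap, with any choice of the new letters, gives a contributing walk. There are $(1+o(1))\dim\mathcal H_p$ choices of $\alpha_0$, and $(1+o(1))D$ choices for each of the $k-r$ new sets. Each sequence of moves therefore contributes $\gamma^r$.

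The four moves correspond to the terms $\gamma$, $\sqrt\gamma\,\ell_S$, $\ell_S\ell_S^*$ and $\sqrt\gamma\,\ell_S^*$ of $T$. This proves (17).

**Step 2: the bottom of the spectrum.** For $0<z<\gamma_\star$, the vector $\varphi(\omega)=(-\sqrt z)^{|\omega|}$ lies in $\ell^2(\mathcal M)$ and satisfies $\ell_S^*\varphi=-\sqrt z\,\varphi$. Its Rayleigh quotient is $\binom pq(\sqrt\gamma-\sqrt z)^2$. Optimizing over $z$ gives

$$\inf\operatorname{spec}T\le\lambda_0:=\gamma\binom pq(1-\sqrt y)_+^2.$$

This infimum belongs to the support of the spectral measure of $e_\emptyset$. To see this, conjugate $\|T\|-T$ by the signs $(-1)^{|\omega|}$. The result $T'$ is positive semidefinite, has nonnegative entries, and is irreducible. Every finitely supported vector is dominated entrywise by a multiple of $(1+T')^je_\emptyset$ for some $j$. Hence $\langle e_\emptyset,T'^ke_\emptyset\rangle^{1/k}\to\|T'\|$, as required.

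Fix $\lambda>\lambda_0$. By (17), the expected number of eigenvalues of $H$ below $\lambda$ is at least $cd^p$. Replacing one sample changes this number by at most $\dim\mathcal H_m$. By the Efron–Stein inequality, its variance is $O(Nd^{2m})=o(d^{2p})$. With high probability, the corresponding spectral subspace therefore has dimension at least $cd^p/2$.

The derivatives of order below $m$ impose only $O(Nd^{m-1})=O(d^{p-1})$ conditions. Some nonzero $f$ in that subspace thus has all of them equal to zero at every sample. For this $f$, the left side of (16) equals $\|f\|_N^2/\|\nabla^mf\|^2$. Letting $\lambda\downarrow\lambda_0$ completes the proof. ∎

### 5.4. Theorem 3.3 and Corollary 1

The case $q=1$ was settled at the start of Section 5.2. Let $q\ge2$, and for $1\le k\le q+1$ put

$$\mathcal K_k(\xi,\xi')=\sum_{|\alpha|=k}\psi_\alpha(\xi)\psi_\alpha(\xi'),\qquad s_k^2=\frac1{N^2}\sum_{i,j}\mathcal K_k(\xi^{(i)},\xi^{(j)}).$$

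The number $s_k$ is the norm of the sample average as a functional on $\mathcal H_k$.

By (8), the diagonal terms contribute at most $Cd^k/N$ when all the samples lie in $\mathcal Q$. The off-diagonal part has second moment at most $2\dim\mathcal H_k/N^2=o(1)$. So with high probability $s_{q+1}\le C\sqrt d$ and $s_k\le C$ for $k\le q$. These constants do not depend on $y$, since $N\ge N_\star$ for large $d$.

Averaging $\nabla^{m-1}f$ over the samples now gives

$$|\mu|\le\|f\|_N+C\sqrt d\,\|\nabla^mf_p\|+C\|\nabla^mf\|.$$

By (10), $\|\nabla^mf_p\|\le\|Y_0f\|$. By the definition of $Y_0$, $\|f\|_*\le\|Y_0f\|+C|\mu|/\sqrt d$. For large $d$ it follows that

$$\|f\|_*\le C\|Y_0f\|+Cd^{-1/2}\|f\|_N.$$

Combine this with (15), taking $\varepsilon$ to be a small multiple of $(1-\sqrt y)^2$. We obtain

$$\|f\|_N^2\ge c\,(1-\sqrt y)^2\left(\|\nabla^mf\|^2+|\mu|^2/d\right),\tag{18}$$

which implies (3).

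For the corollary, least squares is an orthogonal projection of the data, so $\|\hat u-u_{\le p}\|_N\le\|u-u_{\le p}\|_N+\eta$. Apply (3) to $\hat u-u_{\le p}$, use $\mathbb E\|u-u_{\le p}\|_N^2=\|u-u_{\le p}\|_{H^m}^2$, and finish with the triangle inequality. ∎

### 5.5. Theorem 3.4

For $m=1$ we have $\|f\|_{H^1}^2\le|\mu|^2+2\|\nabla f\|^2$. The lower bound on $\lambda_1$ follows from (18). The bound on $\lambda_2$ follows from Theorem 3.2 and the min–max principle.

For the upper bound on $\lambda_1$, let $D_p=\dim\mathcal H_p$ and put

$$f=1-\frac1{D_p}\sum_{i=1}^N\mathcal K_p(\xi^{(i)},\cdot).$$

Then $\|f\|_{H^1}\ge1$, so $\mathbb E\lambda_1\le\mathbb E\big[f(\xi^{(1)})^2+|\nabla f(\xi^{(1)})|^2\big]$.

Given $\xi^{(1)}$, the terms with $i\ge2$ are independent and centered. The value and gradient of their sum have total mean square $(N-1)(1+p)/D_p=O(1/d)$.

Write $k_j(\xi)=\mathcal K_j(\xi,\xi)$. The remaining part of $f$ has value $1-k_p/D_p$ and gradient $-\nabla k_p/(2D_p)$ at $\xi^{(1)}$. Differentiating Mehler's formula,

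$$\sum_jz^jk_j(\xi)=(1-z^2)^{-d/2}\exp\frac{z|\xi|^2}{1+z},$$

gives $|\nabla k_p|\le2|\xi|\sum_{j<p}k_j$. By hypercontractivity, $\mathbb E|\nabla k_p|^2=O(d^{2p-1})$. Since $\mathbb Ek_p=D_p$, the Poincaré inequality gives the same bound for $\mathbb E(k_p-D_p)^2$. Both remaining contributions are therefore $O(1/d)$. ∎

## 6. Conclusion

For Hermite expansions of fixed order $p\ge3$ in high dimension, gradient-enhanced least squares recovers all nonconstant coefficients stably from $(1+\varepsilon)P/(d+1)$ Monte Carlo samples. The mean is the only poorly determined direction. With derivatives up to order $m$, the sharp threshold is $\gamma_\star d^{p-m}/(p-m)!$, and the stability constant vanishes quadratically as this threshold is approached.

For $m+2\le p\le2m$ we have determined the stability constant only up to the factor $\kappa$, and we leave its exact limit open. Our results also do not cover orders $p$ that grow with $d$.
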